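# Large Sparse Covariance Matrix Estimation at a Barrier-Independent Linear Rate

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sparse covariance estimates are often kept positive definite by a logarithmic barrier with a small weight $\tau$. Li and Zhao proved that the dual proximal gradient method computes this estimator at a linear rate, but their iteration bound grows like $1/\tau$ whenever the barrier is needed. Standard acceleration reduces this only to $1/\sqrt\tau$. In this paper, we remove the barrier from the rate. We first prove an unconditional bound for the same method, with an explicit constant that is uniform in $\tau$ exactly when the barrier-free estimator has the strong Arnold property. For almost every other instance, the method provably needs $\Omega(1/\tau)$ iterations and its accelerated version needs $\Omega(1/\sqrt\tau)$. We then give a tuning-free algorithm with the same cost per iteration. For almost every instance, it computes the estimator to accuracy $\varepsilon$ in $O(\log(1/\varepsilon))$ iterations, uniformly in $\tau$.**

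## I. Introduction

Covariance matrices enter portfolio selection, beamforming and discriminant analysis, often in dimensions where the sample covariance $S$ is unreliable. Thresholding $S$ works well when the true covariance is sparse [3], but it can produce an indefinite matrix. Rothman [1] therefore proposed the estimator

$$\min_{\Sigma}\ \tfrac12\|\Sigma-S\|^2-\tau\log\det\Sigma+\|W\circ\Sigma\|_1. \tag{1}$$

Here $\|\cdot\|$ is the Frobenius norm, $S\succeq0$ is $d\times d$, and $W\neq0$ is symmetric with nonnegative entries. The barrier weight is small, typically $\tau=10^{-4}$. For $\tau=0$ we read the barrier as the constraint $\Sigma\succeq0$ and denote the solution by $\Sigma^\circ$.

Problem (1) has been treated by coordinate descent [1], proximal gradient [4] and proximal Newton methods [5]. The augmented Lagrangian alternating direction method (AL-ADM, or ADMM) was applied to a constrained variant in [6]. Li and Zhao [2] proposed a dual proximal gradient method (DPG), an instance of Tseng's scheme [7], which costs one eigendecomposition per step. Their main theorem assumes that the primal iterates have eigenvalues in $[a,b]$. It shows that a step of size $\alpha\le1$ contracts the dual error by

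$$1-\alpha\,\frac{a^2}{b^2+\tau}. \tag{2}$$

When $\Sigma^\circ$ is singular and nonzero, which is the case that motivates the barrier, this factor is $1-O(\tau)$. Momentum [8], [9] or a tuned AL-ADM penalty [10] replaces a condition number by its square root, and so leaves a factor $\tau^{-1/2}$ in the iteration count.

We show that this factor can be removed. Theorem 3 strengthens (2) and gives DPG a rate uniform in $\tau$ under the strong Arnold property. Theorem 5 shows that this property is also necessary for almost every instance. Theorem 10 and Corollary 11 obtain a uniform rate without it, by alternating DPG with AL-ADM at penalty $1/\tau$.

Several ingredients have precedents. Linear convergence under quadratic growth is standard [11]. For a fixed conic program, strict complementarity yields local [12], [13] and global [14] linear rates for splitting methods; our concern is uniformity over the singularly perturbed family (1). The strong Arnold property comes from [15] and is related to semidefinite nondegeneracy in [16]. Lemma 7 adapts classical central path estimates [17]. Cycling the parameter of a splitting method goes back to [18]. The closest algorithmic idea is the interleaving of short and long gradient steps in [19], [20]. There an additional logarithm multiplies $\log(1/\varepsilon)$, whereas here it is additive.

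## II. Proposed Algorithm

We work in the space of symmetric matrices. Let $\mathcal J_\tau$ apply $x\mapsto(x+\sqrt{x^2+4\tau})/2$ to eigenvalues. Put $\Sigma_\tau(\Gamma)=\mathcal J_\tau(S-\Gamma)$ and $Z_\tau(\Gamma)=\mathcal J_\tau(\Gamma-S)$, so that

$$\Sigma_\tau(\Gamma)-Z_\tau(\Gamma)=S-\Gamma,\qquad \Sigma_\tau(\Gamma)Z_\tau(\Gamma)=\tau I. \tag{3}$$

As in [2], the dual of (1) minimizes a convex function $h_\tau$ over the box $\mathcal B=\{\Gamma:|\Gamma_{ij}|\le W_{ij}\}$. Its gradient $\nabla h_\tau=-\Sigma_\tau$ is 1-Lipschitz. Let $\mathcal P$ be the projection onto $\mathcal B$. The normal cone of $\mathcal B$ is

$$\mathcal N(\Gamma)=\{B:\ \Gamma_{ij}=W_{ij}\operatorname{sgn}B_{ij}\text{ whenever }B_{ij}\ne0\}.$$

A point $\Gamma_\star\in\mathcal B$ is optimal if and only if $\Sigma_\star=\Sigma_\tau(\Gamma_\star)$ lies in $\mathcal N(\Gamma_\star)$, and then $\Sigma_\star$ solves (1). Write $Z_\star=Z_\tau(\Gamma_\star)$ and

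$$\zeta=\mathcal J_\tau(\|W\|_2),\qquad \nu=\frac{\tau}{\tau+\zeta^2}.$$

For $\Gamma\in\mathcal B$ we have $\|\Gamma\|_2\le\|W\|_2$. Hence $Z_\tau(\Gamma)\preceq\zeta I$ and $\Sigma_\tau(\Gamma)\succeq(\tau/\zeta)I$.

*a) DPG step:* The update of [2] is $\Gamma_+=\mathcal P(\Gamma+\alpha\Sigma_\tau(\Gamma))$. We write $T_\tau$ for this map when $\alpha=1$. A step is *admissible* if it passes the backtracking test

$$h_\tau(\Gamma_+)\le h_\tau(\Gamma)+\langle\nabla h_\tau(\Gamma),\Gamma_+-\Gamma\rangle+\tfrac1{2\alpha}\|\Gamma_+-\Gamma\|^2,$$

as every $\alpha\in(0,1]$ does. Admissible steps satisfy [8, Lemma 2.3]

$$\|\Gamma_+-\Gamma'\|^2+2\alpha\big(h_\tau(\Gamma_+)-h_\tau(\Gamma')\big)\le\|\Gamma-\Gamma'\|^2\quad\text{for all }\Gamma'\in\mathcal B. \tag{4}$$

*b) AL-ADM step:* In Douglas–Rachford form, AL-ADM with penalty $1/\tau$ is the map

$$D_\tau(Y)=\mathcal P(Y)+\tfrac1{1+\tau}\,\mathcal J_{1+\tau}\big(S+Y-2\mathcal P(Y)\big).$$

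To analyze it, define $G(M)=S+M^{-1}-\tau M$ for $M\succ0$. Then $\Sigma_\tau(G(M))=\tau M$, and $-G$ is monotone. With $\Gamma=\mathcal P(Y)$ and $B=Y-\Gamma\in\mathcal N(\Gamma)$, the step reads

$$D_\tau(Y)=\Gamma+M,\qquad\text{where}\quad M-G(M)=B-\Gamma. \tag{5}$$

The map $D_\tau$ is firmly nonexpansive [21]. It fixes $Y_\star=\Gamma_\star+\Sigma_\star/\tau$, and $\mathcal P(Y_\star)=\Gamma_\star$.

*c) Alternation:* The two maps are applied in blocks, whose length is found by doubling.

> **Algorithm 1: Alternating DPG and AL-ADM**
>
> **Input:** $S$, $W$, $\tau\in(0,\frac12]$, $\varepsilon\in(0,1]$.
>
> Let $\ell$ be the least integer with $\tau^{\ell/2}\le\nu\varepsilon/2$. For $k=1,2,4,\dots$:
>
> 1. Set $\Gamma=T_0^k(0)$ and $\Sigma=\Sigma_0(\Gamma)$.
> 2. Repeat $\ell$ times the cycle $\ Y=D_\tau^k(\Gamma+\Sigma/\tau)$, $\ \Gamma=T_\tau^k(\mathcal P(Y))$, $\ \Sigma=\Sigma_\tau(\Gamma)$.
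> 3. If $\|\Gamma-T_\tau(\Gamma)\|\le\nu\varepsilon$, stop and output $(\Sigma,\Gamma)$.

**Remark 1.** Each step uses one eigendecomposition and $O(d^2)$ memory. A block need not solve the problem. Near the solution, a DPG block makes the primal error of order $\tau$ times the dual error. The next AL-ADM block uses this to reduce the dual error by a factor of order $\tau$.

## III. A Strong Arnold Interpretation

In this section, we identify the directions in which DPG can be slow. Let $\mathcal X$ be the set of dual solutions for $\tau=0$. For $\Gamma\in\mathcal X$, monotonicity of $\mathcal N$ gives $\langle\Sigma_\star-\Sigma^\circ,\Gamma_\star-\Gamma\rangle\ge0$. Substituting (3) and using $\langle\Sigma^\circ,Z_\star\rangle\ge0$ yields

$$\|\Sigma_\star-\Sigma^\circ\|^2+\langle\Sigma_\star,Z_0(\Gamma)\rangle\le d\tau. \tag{6}$$

If $\Sigma^\circ\succ0$, then $Z_0(\Gamma)=0$, and $\Sigma^\circ$ equals the soft-thresholded matrix $S-\mathcal P(S)$. So $\Sigma^\circ$ is singular whenever soft thresholding fails to be positive definite. In that case (6) forces $a^2\le d\tau$ in (2), while $b\ge\|\Sigma^\circ\|_2-\sqrt{d\tau}$.

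Let $\mathsf O=\{(i,j):W_{ij}>0,\ \Sigma^\circ_{ij}=0\}$, let $\mathcal E$ be the space of matrices supported on $\mathsf O$, and set

$$\mathcal V=\{H\in\mathcal E:\Sigma^\circ H=0\}.$$

We say that the *strong Arnold property* (SAP) holds if $\mathcal V=\{0\}$. When exactly the off-diagonal entries are penalized, this is the classical condition: $\Sigma^\circ H=0$ and $\Sigma^\circ\circ H=I\circ H=0$ imply $H=0$.

Let the columns of $U$ be an orthonormal basis of $\ker\Sigma^\circ$, and put $\Xi(\Gamma)=U^\top(\Gamma-S)U$. Fix $\Gamma^\sharp\in\mathcal X$. By (3) and the optimality condition,

$$\begin{aligned}&S-\Gamma=\Sigma^\circ-U\Xi(\Gamma)U^\top\quad\text{for }\Gamma\in\Gamma^\sharp+\mathcal V,\\ &\mathcal X=\{\Gamma\in\mathcal B\cap(\Gamma^\sharp+\mathcal V):\Xi(\Gamma)\succeq0\}.\end{aligned} \tag{7}$$

Thus, near a solution with $\Xi\succ0$, the dual curvature along $\mathcal V$ comes only from the barrier. We call $(S,W)$ *regular* if two strict complementarity conditions hold.

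**(R1)** Some $\Gamma^\sharp\in\mathcal X$ has $\Xi(\Gamma^\sharp)\succ0$ and $|\Gamma^\sharp_{ij}|<W_{ij}$ on $\mathsf O$.

Under (R1), $\log\det\Xi$ has a unique maximizer $\Gamma^\circ$ on $\mathcal X$. Let $\mathsf A=\{(i,j)\in\mathsf O:|\Gamma^\circ_{ij}|=W_{ij}\}$. A *multiplier* is a matrix $\Lambda\in\mathcal E\cap\mathcal N(\Gamma^\circ)$ with $\Lambda-U\Xi(\Gamma^\circ)^{-1}U^\top\perp\mathcal V$.

**(R2)** Every multiplier is nonzero at every entry of $\mathsf A$.

Below, $\Pi_{\mathcal L}$ denotes the orthogonal projection onto a subspace $\mathcal L$.

**Proposition 1.** *Let $W$ have zero diagonal. Then $(S,W)$ is almost surely regular in each of the following cases:*

*(i) $W$ is fixed and $S$ has a density;*

*(ii) the diagonal of $S$ has a density, and the weights $(W_{ij})_{i<j}$ are independent of $S$ and have a joint density.*

Case (ii) allows sample covariances with fewer observations than variables.

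*Proof:* There are finitely many sign patterns $\sigma$, so it suffices to consider the event $\operatorname{sgn}\Sigma^\circ=\sigma$. The pattern determines $\mathsf O$ and $\mathcal E$. In both cases $R=\Pi_{\mathcal E^\perp}(S-\sigma\circ W)$ has a density on $\mathcal E^\perp$.

On this event, $\Sigma^\circ-R=\Pi_{\mathcal E^\perp}Z_0(\Gamma)$ for $\Gamma\in\mathcal X$. So $\Sigma^\circ$ is the projection of $R$ onto $\mathcal K=\{\Sigma\in\mathcal E^\perp:\Sigma\succeq0\}$. Since $I\in\mathcal K$, the normal cone of $\mathcal K$ at $\Sigma^\circ$, taken in $\mathcal E^\perp$, is $\{-\Pi_{\mathcal E^\perp}(U\Xi U^\top):\Xi\succeq0\}$.

We use the following result of [22]: for a proper convex function $\varphi$ and almost every $v$, each minimizer $x$ of $\varphi-\langle v,\cdot\rangle$ satisfies $v\in\operatorname{ri}\partial\varphi(x)$. Apply it to $\frac12\|\cdot\|^2$ restricted to $\mathcal K$. It shows that almost surely

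$$\mathcal Z=\{Z=U\Xi U^\top:\ \Xi\succeq0,\ \Pi_{\mathcal E^\perp}Z=\Sigma^\circ-R\}$$

contains a point with $\Xi\succ0$. This set is convex, is determined by $R$, and is compact because its elements share one diagonal. The map $Z_0$ identifies $\mathcal X$ with the part of $\mathcal Z$ where $|S_{ij}+Z_{ij}|\le W_{ij}$ on $\mathsf O$. Let $\mathcal Z^{ij}$ be the set obtained by dropping the constraint for the pair $\{i,j\}$.

If none of these constraints is tight on all of $\mathcal X$, averaging gives a point where all are strict. A small move toward the point with $\Xi\succ0$ then gives (R1). So if (R1) fails, convexity shows that some $\pm W_{ij}-S_{ij}$ is the minimum or maximum of $Z_{ij}$ on $\mathcal Z^{ij}$.

If (R1) holds and a multiplier vanishes at $(i,j)\in\mathsf A$, then $Z_0(\Gamma^\circ)$ is the unique maximizer of $\det\Xi$ on $\mathcal Z^{ij}$. So $\pm W_{ij}-S_{ij}$ is the $(i,j)$ entry of that maximizer.

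The set $\mathcal Z^{ij}$ involves neither $S_{ij}$ nor $W_{ij}$. These coincidences are semialgebraic events, and they have probability zero by Fubini's theorem. ∎

## IV. Convergence Analysis

We first analyze DPG and then Algorithm 1. The constants $c,C>0$ may change from line to line. They may depend on $(S,W)$, but never on $\tau$, $\varepsilon$ or the iteration count.

### A. The dual proximal gradient method

On the matrices $H$ that vanish wherever $W$ does, define

$$Q_\tau(H)=\operatorname{tr}\!\big(H\Sigma_\star(\Sigma_\star+\zeta I)^{-1}H\big)+\sum_{W_{ij}>0}\frac{|\Sigma_{\star,ij}|}{W_{ij}}H_{ij}^2,\qquad \mu_\tau=\min_{\|H\|=1}Q_\tau(H).$$

Since $\Sigma_\star\succeq(\tau/\zeta)I$, we have $\mu_\tau\ge\nu$. The kernel of $Q_0$ is $\mathcal V$.

**Lemma 2.** *Let $\tau\ge0$, $\Delta=\Gamma-\Gamma'$ and $\Sigma'=\Sigma_\tau(\Gamma')$. If $z>0$ and $Z_\tau(\Gamma)\preceq zI$, then*

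$$\langle\Sigma'-\Sigma_\tau(\Gamma),\Delta\rangle\ge\operatorname{tr}\!\big(\Delta\Sigma'(\Sigma'+zI)^{-1}\Delta\big). \tag{8}$$

*Moreover, every $\Gamma\in\mathcal B$ satisfies*

$$h_\tau(\Gamma)-h_\tau(\Gamma_\star)\ge\tfrac12Q_\tau(\Gamma-\Gamma_\star), \tag{9}$$

$$h_\tau(\Gamma)-h_\tau(\Gamma_\star)\ge\|\Sigma_\star\circ(\Gamma-\Gamma_\star)\|_1+\tfrac12\|\Sigma_\tau(\Gamma)-\Sigma_\star\|^2. \tag{10}$$

*Proof:* Let $\tau>0$, and let $(\lambda_i,u_i)$ and $(\lambda'_j,v_j)$ be orthonormal eigensystems of $\Sigma_\tau(\Gamma)$ and $\Sigma'$. By (3),

$$u_i^\top\Delta v_j=(\lambda_j'-\lambda_i)\Big(1+\frac{\tau}{\lambda_i\lambda_j'}\Big)u_i^\top v_j.$$

Therefore

$$u_i^\top\big(\Sigma'-\Sigma_\tau(\Gamma)\big)v_j=\omega_{ij}\,u_i^\top\Delta v_j,\qquad \omega_{ij}=\frac{\lambda_i\lambda'_j}{\lambda_i\lambda'_j+\tau}. \tag{11}$$

As $\tau/\lambda_i\le z$, we have $\omega_{ij}\ge\lambda_j'/(\lambda_j'+z)$. Multiplying (11) by $u_i^\top\Delta v_j$ and summing gives (8). The case $\tau=0$ follows by a limit, with $z+\sqrt\tau$ in place of $z$.

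Now take $\Gamma'=\Gamma_\star$ and $\Gamma\in\mathcal B$. Optimality gives $\langle\nabla h_\tau(\Gamma_\star),\Delta\rangle=\|\Sigma_\star\circ\Delta\|_1$. So (10) is the usual lower bound for a convex function with 1-Lipschitz gradient. For (9), integrate (8) with $z=\zeta$ along $[\Gamma_\star,\Gamma]$ and use $|\Delta_{ij}|\ge\Delta_{ij}^2/(2W_{ij})$. ∎

**Theorem 3.** *For every $\tau\ge0$, every starting point and all admissible steps $\alpha_t$, DPG satisfies*

$$\|\Gamma_{t+1}-\Gamma_\star\|\le(1+\alpha_t\mu_\tau)^{-1/2}\,\|\Gamma_t-\Gamma_\star\|. \tag{12}$$

*If $\tau>0$ and $\alpha_t\le1$, it also satisfies*

$$\|\Gamma_{t+1}-\Gamma_\star\|\le\Big(1-\alpha_t\frac{a_ta_\star}{a_ta_\star+\tau}\Big)\|\Gamma_t-\Gamma_\star\|, \tag{13}$$

*where $a_t=\lambda_{\min}(\Sigma_\tau(\Gamma_t))$ and $a_\star=\lambda_{\min}(\Sigma_\star)$.*

*Proof:* Inserting (9) into (4) with $\Gamma'=\Gamma_\star$ gives (12). For (13), nonexpansiveness of $\mathcal P$ bounds the new error by $\|\Delta-\alpha_t(\Sigma_\star-\Sigma_\tau(\Gamma_t))\|$, where $\Delta=\Gamma_t-\Gamma_\star$. By (11), the square of this norm is $\sum_{ij}(1-\alpha_t\omega_{ij})^2(u_i^\top\Delta v_j)^2$. Finally, $a_ta_\star/(a_ta_\star+\tau)\le\omega_{ij}\le1$. ∎

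Inequality (13) implies (2) and removes $b$ from it. Inequality (12) remains effective as the smallest eigenvalue tends to zero.

**Corollary 4.** *The number $\bar\mu=\inf_{0\le\tau\le1}\mu_\tau$ is positive if and only if SAP holds. With unit steps and any $\tau\in[0,1]$,*

$$\|\Sigma_\tau(\Gamma_t)-\Sigma_\star\|\le\|\Gamma_t-\Gamma_\star\|\le(1+\bar\mu)^{-t/2}\|\Gamma_0-\Gamma_\star\|.$$

*Proof:* By (6), $\mu_\tau\to\mu_0$ as $\tau\to0$, and $\mu_0>0$ exactly when $\mathcal V=\{0\}$. Away from $\tau=0$, use $\mu_\tau\ge\nu$. The displayed bound follows from (12). ∎

Without SAP, the slowdown is real and survives acceleration.

**Theorem 5.** *Suppose that (R1) holds and SAP fails. For each $\tau>0$ there is a starting point in $\mathcal B$ from which halving the dual error takes at least $c/\tau$ steps of DPG, for any step sizes in $(0,2]$. From the same point, FISTA [8] with unit step on the dual takes at least $c/\sqrt\tau$ steps.*

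*Proof:* Since $\mathcal V\ne\{0\}$, we can fix two distinct points satisfying (R1). One of them, say $\Gamma^\sharp$, is at distance at least $c$ from $\Gamma_\star$. Start there. By (7), $S-\Gamma^\sharp$ is nonsingular. The scalar bound

$$0\le\mathcal J_\tau(x)-\mathcal J_0(x)\le\tau/|x| \tag{14}$$

then gives $\|\Sigma_\tau(\Gamma^\sharp)-\Sigma^\circ\|\le C\tau$. As $\Sigma^\circ\in\mathcal N(\Gamma^\sharp)$, a step of size at most 2 moves $\Gamma^\sharp$ by at most $C\tau$. Such steps are nonexpansive, so $\|\Gamma_t-\Gamma^\sharp\|\le C\tau t$.

For FISTA, the same estimate and convexity give $v_t:=h_\tau(\Gamma_t)-h_\tau(\Gamma^\sharp)\ge-C\tau$. Let $\theta_t\in[1,t]$ be its momentum sequence, and put $R_t=\theta_t\Gamma_t-(\theta_t-1)\Gamma_{t-1}-\Gamma^\sharp$. The quantity $2\theta_t^2v_t+\|R_t\|^2$ is nonincreasing by [8, Lemma 4.1], whose proof uses only the feasibility of the comparison point. It is nonpositive at $t=1$ by (4). Hence $\|R_t\|\le C\sqrt\tau\,t$. The same bound holds for $\Gamma_t-\Gamma^\sharp$, which is a convex combination of $R_1,\dots,R_t$. ∎

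### B. The alternating algorithm

In Lemmas 6–9, $(S,W)$ is regular. Put $\mathsf F=\mathsf O\setminus\mathsf A$, let $\mathcal F$ be the space of matrices supported on $\mathsf F$, and set

$$\mathcal M=\{H:\Pi_{\mathcal F}H=0,\ U^\top HU=0\}.$$

We begin with the barrier-free block in step 1.

**Lemma 6.** *Every $\Gamma\in\mathcal B$ satisfies $\operatorname{dist}(\Gamma,\mathcal X)^2\le C\,(h_0(\Gamma)-\min_{\mathcal B}h_0)$. Consequently, $\|\Sigma_0(T_0^k(0))-\Sigma^\circ\|\le Ce^{-ck}$.*

*Proof:* Let $\gamma^2=h_0(\Gamma)-\min_{\mathcal B}h_0$. Take $\Gamma^\sharp$ from (R1), and let $\bar\Gamma$ be the projection of $\Gamma$ onto $\Gamma^\sharp+\mathcal V$. By (9), $\|\Gamma-\bar\Gamma\|\le C\gamma$. By (3) and (10), $\Xi(\Gamma)\succeq-U^\top\Sigma_0(\Gamma)U\succeq-\sqrt2\gamma I$.

So $\bar\Gamma$ violates the box constraints on $\mathsf O$, and the constraint $\Xi\succeq0$, by at most $C\gamma$. The point $\Gamma^\sharp$ satisfies them with a slack $s>0$. Thus $(s\bar\Gamma+C\gamma\Gamma^\sharp)/(s+C\gamma)\in\mathcal X$, which proves the first claim.

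By (4), each step now contracts the distance to $\mathcal X$ by a fixed factor. Finally, $\Sigma_0$ is 1-Lipschitz and equals $\Sigma^\circ$ on $\mathcal X$. ∎

**Lemma 7.** *As $\tau\to0$, we have $\Gamma_\star\to\Gamma^\circ$. For all small $\tau>0$:*

*(a) $\operatorname{dist}(\Gamma_\star,\mathcal X)+\|\Sigma_\star-\Sigma^\circ\|\le C\tau$;*

*(b) $|\Sigma_{\star,ij}|\ge c\tau$ on $\mathsf A$, and $W_{ij}-|\Gamma_{\star,ij}|\ge c$ on $\mathsf F$.*

*In addition, every $H\in\mathcal M$ vanishes on $\mathsf O$.*

*Proof:* Inequality (6) at $\Gamma^\sharp$ shows that $U^\top Z_\star^{-1}U=U^\top\Sigma_\star U/\tau$ is bounded. Hence $U^\top Z_\star U\succeq(U^\top Z_\star^{-1}U)^{-1}\succeq cI$. Every limit point $\Gamma'$ of $\Gamma_\star$ lies in $\mathcal X$ by continuity, and it therefore has $\Xi(\Gamma')\succ0$. By (7) and compactness, the eigenvalues of $S-\Gamma_\star$ stay away from zero. So (14) gives $\|\Sigma_\star-\Sigma_0(\Gamma_\star)\|\le C\tau$.

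Let $\hat\Gamma\in\mathcal X$ be nearest to $\Gamma_\star$, at distance $\delta$. Lemma 6, convexity and $\Sigma_\star\in\mathcal N(\Gamma_\star)$ give

$$c\delta^2\le-\langle\Sigma_0(\Gamma_\star),\Gamma_\star-\hat\Gamma\rangle\le\langle\Sigma_\star-\Sigma_0(\Gamma_\star),\Gamma_\star-\hat\Gamma\rangle\le C\tau\delta.$$

Together with $\|\Sigma_0(\Gamma_\star)-\Sigma^\circ\|\le\delta$, this proves (a).

Any sequence $\tau\to0$ now has a subsequence along which $\Gamma_\star\to\Gamma'$ and $(\Sigma_\star-\Sigma^\circ)/\tau\to L$. The matrix $\Lambda=\Pi_{\mathcal E}L=\lim\Pi_{\mathcal E}\Sigma_\star/\tau$ lies in $\mathcal N(\Gamma')$. Passing to the limit in $U^\top(\Sigma_\star-\Sigma^\circ)Z_\star U/\tau=I$ gives $U^\top LU=\Xi(\Gamma')^{-1}$. Hence $\Lambda-U\Xi(\Gamma')^{-1}U^\top\perp\mathcal V$. These are sufficient conditions for $\Gamma'$ to maximize $\log\det\Xi$ on $\mathcal X$. So $\Gamma'=\Gamma^\circ$ and $\Lambda$ is a multiplier. The convergence claim follows, and (R2) gives (b).

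If $H\in\mathcal M$, then $\Pi_{\mathcal E}H$ is supported on $\mathsf A$ and orthogonal to $\mathcal V$. If it were nonzero, we could move $\Lambda$ along one of $\pm\Pi_{\mathcal E}H$ until an entry in $\mathsf A$ first vanished. This would contradict (R2). ∎

The next two lemmas describe the two blocks of a cycle. Their constants, and the meaning of "small", may also depend on the fixed number $\rho>0$.

**Lemma 8.** *For small $\tau$, if $r=\|Y_0-Y_\star\|\le\rho$, then*

$$\|\mathcal P(D_\tau^k(Y_0))-\Gamma_\star\|\le(e^{-ck}+C\tau)\,r.$$

*Proof:* Let $Y$ be any iterate, so that $\|Y-Y_\star\|\le r$. Take $\Gamma,B,M$ as in (5), and set

$$E=D_\tau(Y)-Y,\qquad H=\Pi_{\mathcal M}(Y-Y_\star),\qquad \tilde Y=Y_\star+H,\qquad\delta=\|Y-\tilde Y\|.$$

Then $M=B+E$ and $G(M)=\Gamma+E$. Each of $\|E\|$, $\|H\|$ and $\delta$ is at most $r$.

*Step 1: $\tilde Y$ is almost fixed.* Put $\tilde M=\Sigma_\star/\tau+H=Z_\star^{-1}+H$. The matrix $H$ vanishes on $\mathsf O$. On the other entries with $W_{ij}>0$, we have $|\Sigma_{\star,ij}|/\tau\ge c/\tau>\rho$. So $\tilde M\in\mathcal N(\Gamma_\star)$ and $\mathcal P(\tilde Y)=\Gamma_\star$. Firm nonexpansiveness of $\mathcal P$ gives

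$$\|\Gamma-\Gamma_\star\|\le\delta,\qquad\|B-\tilde M\|\le\delta,\qquad\langle\Gamma-\Gamma_\star,B-\tilde M\rangle\ge0. \tag{15}$$

By Lemma 7(a) and (7), $Z_\star=U\Xi(\hat\Gamma)U^\top+O(\tau)$. Since $U^\top HU=0$, this gives $\|Z_\star HZ_\star\|\le C\tau r$. Thus $\|Z_\star^{1/2}HZ_\star^{1/2}\|^2\le C\tau r^2$, so $\tilde M\succ0$ and its inverse is bounded. The identity

$$\tilde M^{-1}-Z_\star=-(I-\tilde M^{-1}H)Z_\star HZ_\star$$

yields $\|G(\tilde M)-\Gamma_\star\|\le C\tau r$. The map $M\mapsto M-G(M)$ has a nonexpansive inverse, so (5) gives

$$\|D_\tau(\tilde Y)-\tilde Y\|\le C\tau r. \tag{16}$$

*Step 2: an error bound.* Let $\eta=\|E\|+\tau r$ and $\Theta=G(M)-G(\tilde M)$. Then

$$\Theta=\Gamma-\Gamma_\star+O(\eta),\qquad M-\tilde M=B-\tilde M+O(\eta).$$

Both $G(M)$ and $G(\tilde M)$ are bounded, so $Z_\tau\preceq CI$ and $\Sigma_\tau\succeq c\tau I$ at these points. Dividing (8) by $\tau$ and using (15), we obtain

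$$c\|\Theta\|^2\le-\langle\Theta,M-\tilde M\rangle\le C\eta(\delta+\eta). \tag{17}$$

On the other hand, $\delta$ is the distance of $Y-\tilde Y$ from $\mathcal M$, which is the kernel of a fixed linear map. Hence

$$\delta\le\|\Gamma-\Gamma_\star\|+C\|\Pi_{\mathcal F}(B-\tilde M)\|+C\|U^\top(B-\tilde M)U\|.$$

On $\mathsf F$, we have $\tilde M_{ij}=0$ and $|B_{ij}|\le\rho$. Moreover, $B_{ij}\ne0$ forces $|\Gamma_{ij}-\Gamma_{\star,ij}|\ge c$ there, by Lemma 7(b). The second term is therefore at most $C\|\Gamma-\Gamma_\star\|$.

For the third term, $MU$ and $\tilde MU$ are bounded because $\|\Sigma_\star U\|\le C\tau$. Also,

$$U^\top(M-\tilde M)U=-U^\top M\big(\Theta+\tau(M-\tilde M)\big)\tilde MU.$$

Altogether, $\delta\le C(\|\Theta\|+\eta)$. With (17), this gives $\delta^2\le C\eta(\delta+\eta)$, and so

$$\delta\le C(\|E\|+\tau r). \tag{18}$$

*Step 3: contraction.* Let $\tilde E=D_\tau(\tilde Y)-\tilde Y$, and let $\delta_+$ be the value of $\delta$ at the next iterate. Firm nonexpansiveness and (16) give

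$$\delta_+\le\big(\delta^2-\|E-\tilde E\|^2\big)^{1/2}+C\tau r.$$

By (16) and (18), either $\|E-\tilde E\|\ge c\delta$ or $\delta\le C\tau r$. In both cases $\delta_+\le(1-c)\delta+C\tau r$. Iterating and using (15) proves the lemma. ∎

**Lemma 9.** *For small $\tau$, if $\Gamma_0\in\mathcal B$ and $r=\|\Gamma_0-\Gamma_\star\|\le\rho\tau$, then*

$$\|\Sigma_\tau(T_\tau^k(\Gamma_0))-\Sigma_\star\|\le C(e^{-ck}+\tau)\,r.$$

*Proof:* Write $\Gamma_t=T_\tau^t(\Gamma_0)$, $\Delta_t=\Gamma_t-\Gamma_\star$ and $E_t=\Sigma_\tau(\Gamma_t)-\Sigma_\star$. Then $\|E_t\|\le\|\Delta_t\|\le r$. By (4), the objective is nonincreasing and its gap is at most $r^2/(2t)$. So (10) gives

$$\|\Sigma_\star\circ\Delta_t\|_1+\tfrac12\|E_t\|^2\le\frac{\rho^2\tau^2}{2t}.$$

Every entry outside $\mathsf F$ with $W_{ij}>0$ has $|\Sigma_{\star,ij}|\ge c\tau$. Hence there is a constant $t_0$ such that these entries satisfy $|\Delta_{t,ij}|+|E_{t,ij}|\le|\Sigma_{\star,ij}|$ for all $t\ge t_0$. The next projection sends them to $\Gamma_{\star,ij}$. On $\mathsf F$ we have $\Sigma_{\star,ij}=0$, and Lemma 7(b) shows that no clipping occurs. Thus, for $t>t_0$,

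$$\Delta_t\in\mathcal F,\qquad\Delta_{t+1}=\Delta_t+\Pi_{\mathcal F}E_t.$$

Since $S-\Gamma^\circ$ is nonsingular, the map $(\Gamma,\tau)\mapsto\Sigma_\tau(\Gamma)$ is smooth near $(\Gamma^\circ,0)$. Let $\hat\Gamma\in\mathcal X$ be nearest to $\Gamma_\star$, and put $\mathcal H=\nabla^2h_0(\hat\Gamma)$. The segment $[\Gamma_\star,\Gamma_t]$ lies within $C\tau$ of $\hat\Gamma$, so $E_t=-\mathcal H\Delta_t+O(\tau r)$. We have $0\preceq\mathcal H\preceq I$. Also, $\mathcal H$ annihilates $\mathcal V$ by (7), and $\langle H,\mathcal HH\rangle\ge c\|\Sigma^\circ H\|^2$ by (8).

Let $\mathcal L$ be the orthogonal complement of $\mathcal F\cap\mathcal V$ in $\mathcal F$. The map $H\mapsto\Sigma^\circ H$ is injective on $\mathcal L$, so $\langle H,\mathcal HH\rangle\ge c\|H\|^2$ there. For $w_t=\Pi_{\mathcal L}\Delta_t$ we have $\mathcal H\Delta_t=\mathcal Hw_t$, and therefore

$$\|w_{t+1}\|\le(1-c)\|w_t\|+C\tau r,\qquad\|E_t\|\le\|w_t\|+C\tau r.$$

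This proves the claim for $k>t_0$. For $k\le t_0$, it follows from $\|E_k\|\le r$. ∎

**Theorem 10.** *Algorithm 1 terminates with $\Sigma\succ0$ and $\|\Sigma-\Sigma_\star\|\le\|\Gamma-\Gamma_\star\|\le\varepsilon$. For every $(S,W)$, it uses at most $C(1+\mu_\tau^{-1})\log\frac1{\tau\varepsilon}$ eigendecompositions. If $(S,W)$ is regular or SAP holds, it uses at most*

$$C\Big(\log\frac1\tau+\log\frac1\varepsilon\Big),$$

*where $C$ depends only on $(S,W)$.*

*Proof:* On $\mathcal B$, (13) gives $\|T_\tau(\Gamma)-\Gamma_\star\|\le(1-\nu)\|\Gamma-\Gamma_\star\|$. Thus

$$\nu\|\Gamma-\Gamma_\star\|\le\|\Gamma-T_\tau(\Gamma)\|\le2\|\Gamma-\Gamma_\star\|,$$

so any output has the stated accuracy.

Suppose that, for all $k\ge k_0\ge1$, the dual error after cycle $j$ is at most $\tau^{j/2}$. Then the stopping test succeeds once $k\ge k_0$, and the total cost is $O(\ell k_0)$. Since $\ell\log(1/\tau)\le C\log(1/(\tau\varepsilon))$, it remains to bound $k_0/\log(1/\tau)$. Let $r_j=\|\Gamma+\Sigma/\tau-Y_\star\|$ at the start of cycle $j$.

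For any instance, $r_1\le C/\tau$. The AL-ADM block leaves a dual error of at most $r_j$. The DPG block multiplies it by at most $q=(1+\mu_\tau)^{-k/2}$, so $r_{j+1}\le(1+1/\tau)qr_j$. It suffices to have $q\le c\tau^2$. Hence $k_0=C(1+\mu_\tau^{-1})\log(1/\tau)$ works. This proves the general bound. It also proves the second bound when SAP holds or when $\tau$ is bounded away from zero.

Now let $(S,W)$ be regular and $\tau$ small. Take $k\ge k_0=C\log(1/\tau)$, so that $e^{-ck}\le\tau$ in each use of Lemmas 6, 8 and 9. Lemmas 6 and 7(a) give $r_1\le\rho$ for a constant $\rho$.

Suppose that $r_j\le\rho$. By Lemma 8, the AL-ADM block leaves a dual error of at most $C_1\tau r_j\le C_1\rho\tau$. The DPG block does not increase it. By Lemma 9, applied with $C_1\rho$ in place of $\rho$, that block leaves a primal error of at most $C_2\tau^2r_j$. Hence

$$r_{j+1}\le(C_1+C_2)\,\tau\,r_j.$$

For small $\tau$ the induction continues. The dual error after cycle $j$ is then at most $\rho\,((C_1+C_2)\tau)^j\le\tau^{j/2}$. ∎

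For the estimator itself, the additive logarithm can be removed as well.

**Corollary 11.** *Let $(S,W)$ be regular or satisfy SAP. For all $\tau\in[0,\frac12]$ and $\varepsilon\in(0,\frac12]$, a positive definite matrix within $\varepsilon$ of the solution of (1) can be computed with at most $C\log(1/\varepsilon)$ eigendecompositions. The constant $C$ does not depend on $\tau$.*

*Proof:* Run Algorithm 1 with barrier weight $\tau'=\max\{\tau,\varepsilon^2/(16d)\}$ and tolerance $\varepsilon/2$. If $\tau'\ne\tau$, then (6) shows that the two estimators differ by at most $2\sqrt{d\tau'}=\varepsilon/2$. Now apply Theorem 10. ∎

## V. Examples

In this section, $W$ has zero diagonal.

### A. Instances with the strong Arnold property

A nonzero $H\in\mathcal V$ has zero trace, so its rank is at least two. Hence SAP holds whenever $\dim\ker\Sigma^\circ\le1$.

SAP also holds if $\Sigma^\circ_{ij}\neq0$ exactly when $|i-j|\le p$, for some $p\ge1$. Column $j$ of $H$ then vanishes within distance $p$ of $j$. Rows $j\pm1,j\pm2,\dots$ of $\Sigma^\circ H=0$ force its other entries to vanish in turn.

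For a concrete case, take $S=xx^\top$ with $x=(1,1,8)^\top$, and set the off-diagonal weights to $1/2$. The vector $y=(4,4,-1)^\top$ gives $y^\top(S-\mathcal P(S))y=-8$, so $\Sigma^\circ$ is singular. Its diagonal is positive by (3). It therefore either has rank two, or has rank one and no zero entry. In both cases SAP holds. On this instance and all nearby ones, (2) guarantees only a factor $1-O(\tau)$, whereas Corollary 4 gives a fixed factor below one.

### B. Instances without it

Take $d=6$ and $S=\operatorname{diag}(xx^\top,xx^\top)$, again with off-diagonal weights $1/2$. For all nearby data, choosing $\Gamma_{ij}=S_{ij}$ across the blocks shows that $\Sigma^\circ$ is block diagonal. Both blocks are singular by the calculation above. Null vectors $u,v$ supported on the two blocks give $uv^\top+vu^\top\in\mathcal V$.

So SAP fails on an open set, and almost every instance in this set is regular. On these instances, Theorem 5 shows that DPG can need $\Omega(1/\tau)$ steps, and FISTA $\Omega(1/\sqrt\tau)$ steps, to reach a fixed dual accuracy. Algorithm 1 needs $O(\log(1/\tau))$.

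## VI. Conclusions

For almost every instance, the dual proximal gradient method has a barrier-independent global rate exactly when the strong Arnold property holds. Alternating it with AL-ADM gives such a rate for almost every instance, at the same cost per step.

The constant in Theorem 3 is explicit. Those in Theorem 10 depend on the data and are not bounded uniformly, so we claim no worst-case advantage over interior-point methods. Proposition 1 does not cover a singular $S$ with prescribed weights, such as equal ones. In that case the uniform rate remains conditional on SAP or regularity. The analysis assumes exact arithmetic, and we report no numerical experiments.
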